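# Optimal Oracle Inequalities for Covariate-dependent Stacking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariate-dependent stacking combines $J$ base predictors with weights that are functions of $r$ covariates, such as time or location. Wakayama and Sugasawa (2024) gave an oracle inequality for its cross-validated estimator, with an unspecified leading constant and a remainder of order $n^{-1/2}\log n$. For bounded Lipschitz weights, we prove an inequality with leading constant one that does not involve the number of basis functions, and we determine the exact order of its remainder in both $n$ and $J$. For spatial weights ($r=2$) and $J\le n$, this order is $n^{-1/2}(\log n)^{1/2}(\log J)^{1/4}$, and the bound holds for any covariate distribution and any response with a finite second moment. The order is $J^{1/3}n^{-2/3}$ for convex classes of temporal weights with $J\le\sqrt n$, and $(\log J/n)^{1/r}$ for $r\ge3$. Matching lower bounds show that no other rule for choosing such weights does better.

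**Key words**: Aggregation; Cross-validation; Minimax rate; Oracle inequality; Spatial prediction; Stacking

## 1 Introduction

Stacking forms a weighted sum of fitted predictors and chooses the weights by cross-validation (Wolpert, 1992; Breiman, 1996). When the weights are constants, its statistical cost is well understood. Oracle inequalities bound the gap between its risk and that of the best combination (van der Laan et al., 2007). For convex combinations of $J$ predictors, the smallest achievable gap has order $J/n$ if $J\le\sqrt n$, and $\{\log(eJ/\sqrt n)/n\}^{1/2}$ otherwise (Tsybakov, 2003; Lecué, 2013).

A second line of work lets the weights vary with the covariates (Yang, 2008; Capezza et al., 2021). Our starting point is the covariate-dependent stacking (CDST) of Wakayama and Sugasawa (2024). Their Theorem 1 bounds the risk by a multiple of the oracle risk plus a remainder which, once its constant is written out, has order $n^{-1/2}\log n$. It requires a Lipschitz regression function and exponential moments, and it leaves the effect of the numbers of models and basis functions implicit. Hasson et al. (2023) obtained the same order for finite-dimensional families of stacking rules. Gao et al. (2026) proved asymptotic optimality for neural network weights, under conditions in which $J$ enters polynomially. None of these three results comes with a matching lower bound.

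We determine the cost of Lipschitz weights for every $J\le e^n$ and every dimension $r$ of the weight covariate. The upper bounds hold for the estimator analyzed by Wakayama and Sugasawa (2024), have leading constant one, and require no smoothness of the regression function or the base models. The central case is spatial prediction. There the number of models enters through $(\log J)^{1/4}$, in place of the factor $(\log J)^{1/2}$ familiar from aggregation, and this exponent is exact.

Several earlier results bear on this case. The entropy bounds of Rakhlin et al. (2017) give $n^{-1/2}\log n$ for $r=2$, with a constant depending on $J$, and dyadic chaining gives $n^{-1/2}(\log n)(\log J)^{1/2}$. Sharper logarithms are known from random matching: $(\log n)^{1/2}$ for scalar Lipschitz functions (Ajtai et al., 1984) and $(\log n)^{3/4}$ for sets of bounded perimeter (Leighton and Shor, 1989). The bound of Talagrand and Yukich (1993) for uniform points corresponds to a factor $(\log n\log J)^{1/2}$ here, while Armegioiu et al. (2026) obtain exact asymptotics for each fixed power cost. Our rate passes from the first logarithm to the second as $J$ grows from $2$ to $n$. The exponent $1/4$ was suggested by the symmetric case of the "ultimate matching conjecture" in Talagrand (2021), but we neither use nor claim a matching theorem. Our upper bound adapts the stochastic localization of Eldan (2013). For $r\ne2$ the tools are classical.

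Section 2 recalls CDST and defines the weight class. Section 3 states the oracle inequality and its optimality, and Section 4 lists the remaining questions. The complexity bounds and all proofs are in the appendices.

## 2 Methodology

### 2.1 Review: Covariate-dependent Stacking

Let $\hat f=(\hat f_1,\dots,\hat f_J)^\top$ be the base predictors, and let $z(x)\in[0,1]^r$ be the part of the covariate on which the weights depend. CDST predicts by

$$g_\Theta(x)=w_\Theta(z(x))^\top\hat f(x).$$

In Wakayama and Sugasawa (2024), each coordinate of $w_\Theta$ is a constant plus a linear combination of $M$ basis functions. The coefficients $\Theta$ are fitted by cross-validation with a ridge penalty $Q_\lambda(\Theta)$. We allow any parametrization and any nonnegative penalty.

### 2.2 Lipschitz Weights

Write $|\cdot|$ for the Euclidean norm and define

$$\mathcal W_r=\bigl\{w:[0,1]^r\to\mathbb R^J:\ \|w(z)\|_1\le1,\ \ \|w(z)-w(z')\|_1\le|z-z'|\ \text{ for all }z,z'\bigr\}.$$

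We assume that every candidate weight lies in $\Lambda\mathcal W_r$ for some $\Lambda>0$. The weights may be negative and need not sum to one. For a basis expansion, this is a convex constraint on $\Theta$, and it holds for some $\Lambda$ whenever the bases are Lipschitz and the coefficients are bounded. Softmax weights whose scores are each $\Lambda_0$-Lipschitz satisfy it with $\Lambda=\max(1,2\Lambda_0)$, whatever the value of $J$.

## 3 Theoretical Results

### 3.1 Setting

Let $(X_i,Y_i)$, $i\le n$, be independent with law $P$, and put $g_0(x)=\mathbb E[Y\mid X=x]$. A random split $I$, independent of the data, divides the sample into a training set $\mathcal D_0$ and a validation set $\mathcal D_1$ of fixed size $n_1\ge2$. Hold-out and cross-validation with equal folds are special cases. The predictors $\hat f$ and the map $\Theta\mapsto w_\Theta$ may depend on $\mathcal D_0$ in any way.

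Let $\mathbb P_1$ be the empirical measure of $\mathcal D_1$, and let $\mathbb E_I$ average over splits. The estimator and its risk are

$$\hat\Theta\in\operatorname*{argmin}_\Theta\Bigl\{\mathbb E_I\,\mathbb P_1\bigl(Y-g_\Theta(X)\bigr)^2+\frac{Q_\lambda(\Theta)}n\Bigr\},\qquad R(\Theta)=\mathbb E_I\int(g_\Theta-g_0)^2\,dP.\tag{1}$$

We assume that a measurable minimizer exists.

### 3.2 Oracle Inequality

Define

$$\psi_1(n,J)=\begin{cases}J^{1/3}n^{-2/3},&J\le\sqrt n,\\[2pt] \{\log(eJ/\sqrt n)/n\}^{1/2},&J>\sqrt n,\end{cases}$$

$$\psi_2(n,J)=\frac{(\log n)^{1/2}\{\log(J\wedge n)\}^{1/4}+(\log J)^{1/2}}{\sqrt n},\qquad \psi_r(n,J)=\Bigl(\frac{\log J}n\Bigr)^{1/r}\quad(r\ge3).$$

Throughout, $C$ and $c$ are positive constants that depend only on $r$ and may change from line to line.

**Theorem 1.** *Suppose that $2\le J\le e^{n_1}$, $|\hat f_j|\le B$ for all $j$, $w_\Theta\in\Lambda\mathcal W_r$ for all $\Theta$, and $\mathbb EY^2\le\sigma^2$. If $r\ge2$, then*

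$$\mathbb E\Bigl[R(\hat\Theta)+\frac{Q_\lambda(\hat\Theta)}n\Bigr]\le\inf_\Theta\Bigl\{\mathbb ER(\Theta)+\frac{Q_\lambda(\Theta)}n\Bigr\}+C(\sigma+\Lambda B)^2\,\psi_r(n_1,J).\tag{2}$$

*If $r=1$, then (2) holds with $(\log J/n_1)^{1/2}$ in place of $\psi_1$. It holds with $\psi_1$ itself if the parameter set and $Q_\lambda$ are convex, $\Theta\mapsto w_\Theta$ is affine, and $\mathbb EY^8\le\sigma^8$.*

For spatial weights, the remainder has order $(\log n_1/n_1)^{1/2}$ when $J$ is bounded, and $n_1^{-1/2}(\log n_1)^{3/4}$ when $J$ is a power of $n_1$. It is of smaller order than the earlier remainder $n_1^{-1/2}\log n_1$ whenever $\log J=o(\log^2n_1)$. Enlarging the basis with $\Lambda$ fixed leaves it unchanged. By Jensen's inequality, the bound also applies to the risk of the single predictor $\mathbb E_Ig_{\hat\Theta}$.

**Remark 1** (Comparison of assumptions). Wakayama and Sugasawa (2024) impose boundedness and Lipschitz continuity on $g_0$ and $g_\Theta$, whereas we impose them on the weights and bound the base models. If one assumes only $|g_\Theta|\le B$ and a basis of size $M$, inequality (4) below still gives leading constant one, with remainder $C(\sigma+B)^2\{J(M+1)/n_1\}^{1/2}$. Indeed, the supremum there then runs over a bounded part of a subspace of dimension $J(M+1)$. Such finite-dimensional bounds are standard, and convexity improves them to order $J(M+1)/n_1$ under suitable conditions (Liang et al., 2015). They are preferable when $JM$ is small.

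### 3.3 Optimality

Take $X=(Z,U)\in[0,1]^r\times\{-1,1\}^J$, with $z(X)=Z$ and $\hat f(X)=U$, so that $g_w(X)=w(Z)^\top U$. For a predictor $\tilde g$ built from all $n$ observations, put

$$\mathcal E(\tilde g)=\sup_{P:\ \mathbb EY^8\le3^8}\Bigl\{\mathbb E\int(\tilde g-g_0)^2dP-\inf_{w\in\mathcal W_r}\int(g_w-g_0)^2dP\Bigr\}.$$

**Theorem 2.** *Let $n\ge C$ and $2\le J\le e^n$.*

*(i) Every rule $\tilde w$ with values in $\mathcal W_r$ satisfies $\mathcal E(g_{\tilde w})\ge c\,\psi_r(n,J)$.*

*(ii) If $r=1$, every predictor satisfies $\mathcal E(\tilde g)\ge c\,\psi_1(n,J)$.*

*(iii) If $r\ge2$ and $J\ge n$, every predictor satisfies $\mathcal E(\tilde g)\ge c(\log J/n)^{1/r}$.*

Thus, when $n_1$ is proportional to $n$, the remainder $\psi_r$ in (2) has the best possible order among rules that choose weights from the class. It is minimax among all predictors when $r=1$, when $r=2$ and $\log J\ge(\log n)^{3/2}$, and when $r\ge3$ and $J\ge n$. In particular, for $r\ge3$, a remainder of order $n^{-1/2}\log n$ with leading constant one cannot be uniform in the basis.

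## 4 Concluding Remarks

We have found the exact worst-case cost of Lipschitz covariate-dependent weights and shown that penalized cross-validation attains it. Two questions are not settled here. First, outside the ranges just listed, our matching lower bound concerns only rules whose weights stay in the class. Second, Theorem 1 needs a growing validation set, so it does not cover leave-one-out validation or base models refitted on the full sample.

## Appendix A: Complexity of Lipschitz Weights

The theorems follow from three complexity bounds. Here $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs.

**Proposition 1** (Global complexity). *Let $N\ge2$ and $2\le J\le e^N$. Let $z_i\in[0,1]^r$ and $u_i\in\mathbb R^J$ satisfy $\sum_{i\le N}\|u_i\|_\infty^2\le1$. Then*

$$\mathbb E\sup_{w\in\mathcal W_r}\sum_{i\le N}\epsilon_i\,w(z_i)^\top u_i\le\begin{cases}C\sqrt{\log J},&r=1,\\ C\sqrt N\,\psi_r(N,J),&r\ge2.\end{cases}$$

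**Proposition 2** (Local complexity on the line). *Let $N\ge1$, $J\ge2$, $\theta\ge1$, $z_i\in[0,1]$ and $\|u_i\|_\infty\le1$. With $h_i=w(z_i)^\top u_i$,*

$$\mathbb E\sup_{w\in\mathcal W_1}\sum_{i\le N}(\theta\epsilon_ih_i-h_i^2)\le C\theta^2N\psi_1(N,J).$$

**Proposition 3** (Lower bound in the plane). *For $m\ge C$ and $J\ge2$, there are $z_i\in[0,1]^2$ and $u_i\in\{-1,1\}^J$ such that*

$$\mathbb E\sup_{w\in\mathcal W_2}\sum_{i\le m}\epsilon_i\,w(z_i)^\top u_i\ge c\,(m\log m)^{1/2}\{\log(J\wedge m)\}^{1/4}.$$

## Appendix B: Proofs

We write $\langle\cdot,\cdot\rangle$ for the Lebesgue inner product and $|F|$ for the area of a set $F$.

### B.1 Proof of Theorem 1

Rescale so that $\Lambda=B=1$. Write $g_w=w(z(\cdot))^\top\hat f$ and $\mathcal L_w=(Y-g_w(X))^2$. Fix $\Theta$, and put $w_0=w_\Theta$ and $\hat w=w_{\hat\Theta}$. Let $\Delta$ be the value of $R+Q_\lambda/n$ at $\hat\Theta$ minus its value at $\Theta$. We symmetrize conditionally on $I$ and $\mathcal D_0$.

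We use the contraction inequality in the form of Meir and Zhang (2003). If $\phi_i$ is $\theta_i$-Lipschitz, then for real functions $a_i,b$ on an index set,

$$\mathbb E\sup\Bigl\{b+\sum_i\epsilon_i\phi_i(a_i)\Bigr\}\le\mathbb E\sup\Bigl\{b+\sum_i\epsilon_i\theta_ia_i\Bigr\}.\tag{3}$$

By (1), $\Delta\le\mathbb E_I(P-\mathbb P_1)(\mathcal L_{\hat w}-\mathcal L_{w_0})$, and the term in $w_0$ has mean zero. Symmetrization and (3), with $\theta_i=2|Y_i|+2$, give

$$\mathbb E\Delta\le\frac2{n_1}\mathbb E\sup_{w}\sum_{i\in\mathcal D_1}\epsilon_i\theta_ig_w(X_i).\tag{4}$$

Apply Proposition 1 with $u_i=\theta_i\hat f(X_i)/|\theta|$, and use $\mathbb E|\theta|\le2(\sigma+1)\sqrt{n_1}$. This proves everything except the last assertion.

For that assertion we use the offset symmetrization of Liang et al. (2015). Put $h=g_{\hat w}-g_{w_0}$. Along the segment from $\hat\Theta$ to $\Theta$, the criterion in (1) is a convex function plus a quadratic with leading coefficient $\mathbb E_I\mathbb P_1h^2$. Its value at $\Theta$ therefore exceeds its minimum by at least this coefficient. Hence

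$$\Delta\le\mathbb E_I\Bigl[(P-\mathbb P_1)\bigl\{\tfrac32h^2+2h(g_{w_0}-Y)\bigr\}-\tfrac12(P+\mathbb P_1)h^2\Bigr].$$

Here $h=2g_w$ for some $w\in\mathcal W_1$, and the expression in braces is $(8+2|Y|)$-Lipschitz in $h\in[-2,2]$. Let $k(i)$ be the least integer $k\ge0$ with $|Y_i|\le2^k\sigma$. Symmetrization and (3) yield

$$\mathbb E\Delta\le\frac4{n_1}\mathbb E\sup_{w\in\mathcal W_1}\sum_{i\in\mathcal D_1}\bigl\{2^{k(i)}(8+2\sigma)\epsilon_ig_w(X_i)-g_w(X_i)^2\bigr\}.$$

Split the sum according to $k(i)$. By Markov's inequality, the size $N_k$ of the $k$th group satisfies $\mathbb EN_k\le2^{8-8k}n_1$. The definition of $\psi_1$ gives $N\psi_1(N,J)\le C(N/n_1)^{1/3}n_1\psi_1(n_1,J)$ for $1\le N\le n_1$. Proposition 2 and Jensen's inequality now give

$$\mathbb E\Delta\le C(1+\sigma)^2\psi_1(n_1,J)\sum_{k\ge0}4^k2^{-8k/3}.\qquad\square$$

### B.2 Proof of Theorem 2

*Part (i).* The case $r=1$ follows from (ii), so let $r\ge2$. Put $N_0=C_*n$, with $C_*$ a large constant. We first find points $x_1,\dots,x_N$, with $N_0\le N\le CN_0$, such that

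$$\mathbb E\sup_{w\in\mathcal W_r}\sum_{i\le N}\{2\epsilon_ig_w(x_i)-g_w(x_i)^2\}\ge cN_0\psi_r(N_0,J).\tag{5}$$

Suppose that a configuration of $m$ points has $\mathbb E\sup_w\sum_i\epsilon_iw(z_i)^\top u_i\ge\mathfrak R$. Divide the cube into $D^r$ equal subcubes, and place a rescaled copy of the configuration in the middle third of each.

Members of $\mathcal W_r$, one for each subcube, can be glued into a single member as follows. Rescale each to its middle third and extend it by nearest-point projection. Then multiply by $(6D)^{-1}(1-3D\delta(z))_+$, where $\delta(z)$ is the distance to that middle third. If $D\ge m/\mathfrak R$, the left side of (5) is therefore at least

$$D^r\Bigl(\frac{\mathfrak R}{3D}-\frac m{36D^2}\Bigr)\ge\frac{D^{r-1}\mathfrak R}6.$$

Take $m=\lfloor\log_2J\rfloor$, and let the vectors $(u_{ij})_{i\le m}$, $j\le J$, include all sign patterns. Then $\mathfrak R=m$, and $D=\lceil(N_0/m)^{1/r}\rceil$ gives the bound $cN_0(\log J/N_0)^{1/r}$. For $r=2$, Proposition 3 with $D=\lceil N_0^{1/4}\rceil$ and $m=D^2$ gives the other term of $\psi_2$. The better of the two choices proves (5).

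Now let $P$ be the empirical law of the pairs $(x_i,\epsilon_i)$. Then $N$ times the excess risk of $g_{\tilde w}$ equals the supremum in (5) minus the same sum evaluated at $\tilde w$. Given the sampled indices, $\tilde w$ is independent of the signs at all other indices. By Proposition 1 applied to the sampled indices, the subtracted sum has mean at most $Cn\psi_r(n,J)$.

On the other hand, $N_0\psi_r(N_0,J)\ge\sqrt{C_*}\,n\psi_r(n,J)$. For large $C_*$, the excess risk averaged over the signs is thus at least $c\psi_r(n,J)$.

For the other two parts, let $X$ be uniform. For a subcube $F$, put $\chi_F(z)=\operatorname{dist}(z,\partial F)1_F(z)$.

*Part (ii).* Use $D$ equal intervals and $s\le J$ disjoint blocks of $b=\lfloor J/s\rfloor$ coordinates. For each interval $F$ and block $l$, draw $e_{F,l}$ independently and uniformly from the $2b$ signed unit vectors of that block. Set

$$w=\frac\tau s\sum_{F,l}\chi_Fe_{F,l}\in\mathcal W_1,\qquad Y=g_w(X)+N(0,1),$$

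where $\tau\le1$ is a small constant. The $sD$ components of $g_w$ lie in orthogonal subspaces, and each has squared norm $\delta^2=\tau^2/(12s^2D^3)$. Distinct values of one component are at least $\sqrt2\delta$ apart. Given the other components, their sample laws have Kullback–Leibler divergence at most $2n\delta^2$.

If $J\le\sqrt n$, take $s=J$ and $D=\lceil(n/J^2)^{1/3}\rceil$. Otherwise take $D=1$ and $s=\lceil\{n/\log(eJ/\sqrt n)\}^{1/2}\rceil$. In both cases $n\delta^2\le C\tau^2\log(2b)$.

By Fano's inequality, or Pinsker's if $b=1$, any estimator misidentifies each component with probability at least $1/4$. Projecting $\tilde g$ onto the subspaces and decoding by the nearest value shows that its Bayes risk is at least $sD\delta^2/8\ge c\psi_1(n,J)$. The oracle risk is zero.

*Part (iii).* Take $D=\lceil(4n/\log J)^{1/r}\rceil$. On each of the $D^r$ subcubes $F$, let $Y=e_F^\top U$, where the $e_F$ are independent and uniform on the $2J$ signed unit vectors. The weight $\sum_F\chi_Fe_F\in\mathcal W_r$ has risk at most $1-c/D$.

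The posterior of $e_F$ is uniform on the $\nu$ vectors consistent with the data, so its mean has squared norm at most $1/\nu$. Given covariates of which $k$ fall in $F$, the mean of $1/\nu$ is the number of possible label patterns divided by $2J$. This is at most $2^k/(2J)$. Since $\mathbb E2^k\le e^{n/D^r}\le J^{1/4}$, every predictor has Bayes risk at least $1-J^{-3/4}$. Finally, $J^{-3/4}\le n^{-3/4}$ is negligible compared with $1/D$. $\square$

### B.3 Proof of Proposition 1

Put $\mu=\sum_i\|u_i\|_\infty^2\delta_{z_i}$, which has mass at most one.

*The case $r\ne2$.* Approximate $w$ by its values at the centers of the dyadic cubes. The increment at level $k$ has $\ell_1$ norm at most $C2^{-k}$. By the sub-Gaussian maximal inequality, its contribution is at most

$$C2^{-k}\sum_{F\text{ of level }k}\{\mu(F)\log J\}^{1/2}\le C2^{k(r/2-1)}\sqrt{\log J}.$$

Stopping at level $k$ leaves an error of at most $C2^{-k}\sqrt N$. Sum over all levels if $r=1$, and stop at $2^k\asymp(N/\log J)^{1/r}$ if $r\ge3$.

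*The case $r=2$.* Call a centered Gaussian random step function $\xi$, supported in $[0,1]^2$, *admissible* if

$$\mathbb E\langle\xi,\phi\rangle^2\le\|\phi\|_{L^2}^2\ \text{ for all }\phi,\qquad\mathbb E\xi(x)^2\le4N^2\ \text{ for all }x.$$

Let $\mathcal H_p$ be the set of Lipschitz functions $v$ supported in $[-2,3]^2$ with $\|\nabla v\|_{L^1}\le1$ and $\|\nabla v\|_{L^\infty}\le e^p$. By the planar Sobolev inequality, they satisfy $\|v\|_{L^2}\le1$. The following lemma is proved in Section B.4.

**Lemma 1.** *If $\xi$ is admissible and $p\ge1$, then $\mathbb E\sup_{v\in\mathcal H_p}\langle\xi,v\rangle\le Cp^{1/4}(p+\log N)^{1/2}$.*

We first deduce that admissible $\xi_1,\dots,\xi_J$, with arbitrary dependence, satisfy

$$\mathbb E\sup_{w\in\mathcal W_2}\sum_j\langle\xi_j,w_j\rangle\le C\sqrt N\,\psi_2(N,J).\tag{6}$$

Extend $w$ by nearest-point projection and a cutoff, so that it is supported in $[-1,2]^2$ and $\sum_j|\nabla w_j|\le C$. Let $v_j$ be the moving average of $w_j$ over squares of side $1/N$. Replacing $w$ by $v$ in (6) costs at most $CN^{-1}\mathbb E\int\max_j|\xi_j|\le C\sqrt{\log J}$.

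Put $b_j=\|\nabla w_j\|_{L^1}+1/J$. Then

$$\sum_jb_j\le C,\qquad\|\nabla v_j\|_{L^1}\le b_j,\qquad\|\nabla v_j\|_{L^\infty}\le C(J\wedge N^2)\,b_j.$$

Thus $v_j/b_j\in\mathcal H_p$ with $p\asymp\log(J\wedge N)$, and

$$\sum_j\langle\xi_j,v_j\rangle\le C\max_j\sup_{v\in\mathcal H_p}\langle\xi_j,v\rangle.$$

By Gaussian concentration, each supremum is sub-Gaussian about its mean with variance proxy one. The maximum over $j$ therefore adds at most $\sqrt{2\log J}$ to the bound of Lemma 1. This proves (6).

We reduce an arbitrary design to (6) by a Calderón–Zygmund decomposition. At the price of a constant factor, replace the signs by independent standard normal variables $\gamma_i$, and put $\zeta_j=\sum_i\gamma_iu_{ij}\delta_{z_i}$. Take the dyadic grid with mesh in $(1/(2N),1/N]$, and spread each atom of $\mu$ and $\zeta_j$ uniformly over its grid square. This changes the expected supremum by at most $C$. We now regard $\mu$ and $\zeta_j$ as densities, and they satisfy $\mathbb E\langle\zeta_j,\phi\rangle^2\le\int\phi^2\mu$.

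Let $\mathcal S_0=\{[0,1]^2\}$. For $s\ge1$, let $\mathcal S_s$ consist of the maximal dyadic squares on which the average of $\mu$ exceeds $4^s$. These families are nested and eventually empty, and $\sum_{F\in\mathcal S_s}|F|\le4^{-s}$. Let $\Pi_s$ average a function over each $F\in\mathcal S_s$ and leave it unchanged elsewhere. By maximality, $\Pi_s\mu\le4^{s+1}$. We have

$$\zeta_j=\Pi_0\zeta_j+\sum_{s\ge0}\sum_{F\in\mathcal S_s}\zeta_j^{s,F},\qquad\zeta_j^{s,F}=1_F(\Pi_{s+1}-\Pi_s)\zeta_j.$$

The constant terms contribute at most $C\sqrt{\log J}$. Each $\zeta_j^{s,F}$ has integral zero. With $\phi'=(\Pi_{s+1}-\Pi_s)(1_F\phi)$,

$$\mathbb E\langle\zeta_j^{s,F},\phi\rangle^2\le\int\phi'^2\mu=\int\phi'^2\,\Pi_{s+1}\mu\le4^{s+2}\|\phi\|_{L^2}^2.$$

Write $F=z_F+h[0,1]^2$. The functions $2^{-s-2}h\,\zeta_j^{s,F}(z_F+h\,\cdot)$ satisfy the first admissibility condition. They also satisfy the second, since they are constant on squares of side at least $1/(2N)$. Moreover, $\{w(z_F+h\,\cdot)-w(z_F)\}/(2h)\in\mathcal W_2$.

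By (6), the square $F$ therefore contributes at most $C2^s|F|\sqrt N\psi_2(N,J)$. The proof is complete because $\sum_s\sum_{F\in\mathcal S_s}2^s|F|\le2$. $\square$

### B.4 Proof of Lemma 1

We expand $\langle\xi,v\rangle$ along Gaussian windows that shrink to a random point, and we keep the windows elongated along the level curves of $v$. Write $\varphi_A$ for the $N(0,A)$ density and $v_A=v*\varphi_A$, and similarly for other functions.

Fix a finite set $\mathcal T$ of symmetric matrices with eigenvalues $1/4$ and $4$, such that every vector $e$ has $|Te|\le|e|/2$ for some $T\in\mathcal T$. Such a set exists by compactness of the circle. Let $b$ be its size, and fix $K\ge32$ with $64b(16/K)^3\le1/2$. Put

$$\tau=6p^{1/4},\qquad L=\lceil3(p+\log N)\rceil.$$

For a word $\omega=(T_1,\dots,T_k)$ of length $|\omega|=k$, put $G_\omega=T_1\cdots T_k$ and $S_\omega=K^{-k/2}G_\omega$.

*Step 1: a noise bound that is uniform over words.* Let $\kappa(x)=e^{-x_1-x_2}1\{x_1,x_2>0\}$, and let $\pi(dx')\propto(1+|x'|^2)^{-2}dx'$ be a probability measure. Define

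$$\kappa_{\omega,z,x'}(x)=K^{|\omega|/2}\kappa\bigl(S_\omega^{-1}(x-z)-x'\bigr),\qquad\Gamma_\omega(z)=\int\langle\xi,\kappa_{\omega,z,x'}\rangle^2\,\pi(dx'),$$

$$H_\omega(z)=\sum_{\omega'}(2b)^{-|\omega'|}\Gamma_{\omega\omega'}(z),\qquad H^*(z)=\max_{|\omega|=L}\sum_{k=0}^LH_{\omega|k}(z).$$

Here $\omega'$ runs over all finite words, including the empty one, and $\omega|k$ is the prefix of length $k$. By construction, $\Gamma_\omega\le H_\omega$ and $H_{\omega T}\le2bH_\omega$.

For fixed $\omega$ and $z$, the sum $\sum_kH_{\omega|k}$ is twice an average over $(\omega',x')$ of $\sum_k\langle\xi,\phi_k\rangle^2$, where $\phi_k=\kappa_{(\omega|k)\omega',z,x'}$. For $l\le k$,

$$|\langle\phi_k,\phi_l\rangle|\le\|\phi_k\|_{L^1}\|\phi_l\|_{L^\infty}\le K^{-(k-l)/2}.$$

The Gaussian vector $(\langle\xi,\phi_k\rangle)_k$ thus has covariance at most $2\,\mathrm{Id}$. Jensen's inequality and a sum over $\omega$ give $\mathbb Ee^{H^*(z)/16}\le b^L2^{(L+1)/2}$. Consequently,

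$$\mathcal Z=\log\int_{[-2,3]^2}e^{H^*(z)/16}dz\quad\text{satisfies}\quad\mathbb E\mathcal Z\le CL.$$

By Jensen's inequality again, every probability density $\rho\le2e^p$ on $[-2,3]^2$ satisfies

$$\int\rho H^*\le C(p+\mathcal Z).\tag{7}$$

*Step 2: the localization process.* Fix a realization of $\xi$ and a function $v\in\mathcal H_p$. Choose a probability density $\rho$ on $[-2,3]^2$ with $|\nabla v|\le\rho\le2e^p$.

Start with the empty word, and let $a_0$ have Lebesgue measure on $\mathbb R^2$ as its law. At each integer time $k<L$, append a letter $T_{k+1}$, chosen from the past by the rule in Step 3. Write $G_k,S_k,H_k$ for the quantities attached to the word of length $k$, and put $A_k=S_kS_k^\top$. Then

$$A_k/(16K)\preceq A_{k+1}\preceq A_k/2.$$

On $[k,k+1]$, interpolate $A_t$ linearly, and let $da_t=\Sigma^{1/2}dB_t$, where $\Sigma=A_k-A_{k+1}$ and $B$ is a Brownian motion. Below, $k=\lfloor t\rfloor$. Denote the resulting $\sigma$-finite path measure by $\mathbb M$ and its filtration by $\mathcal F_t$.

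By the heat equation, $\varphi_{A_t}(a_t-z)$ is a martingale for each $z$. Hence $\mathbb P_z=\varphi_{A_L}(a_L-z)\,\mathbb M$ is a probability measure. Under $\mathbb P_\rho$, draw $Z\sim\rho$ and then draw the path from $\mathbb P_Z$. On $\mathcal F_t$, this law has density $\rho_t=\rho_{A_t}(a_t)$ with respect to $\mathbb M$. The conditional density of $Z$ given $\mathcal F_t$ is $\rho(z)\varphi_{A_t}(a_t-z)/\rho_t$.

Put $y_t=S_k^{-1}(a_t-Z)$. Under $\mathbb P_z$, we have $y_0\sim N(0,\mathrm{Id})$. Given $\mathcal F_k$, the vector $a_t-z$ is Gaussian with mean $A_tA_k^{-1}(a_k-z)$ and covariance at most $A_t$, and the same holds at time $k+1$. In particular, $y_{k+1}$ has conditional mean $K^{-1/2}T_{k+1}y_k$. Therefore

$$\mathbb E_z[|y_t|^6\mid\mathcal F_k]\le C(1+|y_k|^6),\qquad\mathbb E_z[|y_{k+1}|^6\mid\mathcal F_k]\le32(16/K)^3|y_k|^6+C.\tag{8}$$

Define $m_A=\nabla v_A/\rho_A$, with Jacobian $Dm_A$, and set

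$$m_t=m_{A_t}(a_t),\qquad q_t=\|Dm_{A_t}(a_t)\Sigma^{1/2}\|_F,\qquad\beta_t=\Sigma^{1/2}\nabla\log\rho_{A_t}(a_t).$$

Then $m_t=\mathbb E_\rho[\nabla v(Z)/\rho(Z)\mid\mathcal F_t]$ is a martingale in the unit disc, with quadratic variation $q_t^2dt$. Also $\beta_t=-\Sigma^{1/2}A_t^{-1}\mathbb E_\rho[a_t-Z\mid\mathcal F_t]$, so

$$|\beta_t|\le C\,\mathbb E_\rho[|y_t|\mid\mathcal F_t].\tag{9}$$

By Girsanov's theorem, $\log\rho_t$ has drift $|\beta_t|^2/2$ under $\mathbb P_\rho$. Its martingale part is square integrable by (8) and (9). We have $\rho_L\le2e^p$, and $-\mathbb E_\rho\log\rho_0\le C$ because this is the entropy of a density with bounded variance. Hence

$$\mathbb E_\rho\int_0^Lq_t^2\,dt\le1,\qquad\mathbb E_\rho\int_0^L|\beta_t|^2dt\le Cp.\tag{10}$$

*Step 3: steering the windows.* Suppose that $\det G=1$, $\|G\|\le\tau$ and $|m|\le1$. We claim that some $T\in\mathcal T$ satisfies

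$$\|GT\|\le\tau,\qquad|TG^\top m|\le\tfrac12|G^\top m|+16/\tau.$$

If $\|G\|\le\tau/4$, take $T$ that halves $G^\top m$. Otherwise, let $e,e'$ be orthonormal right singular vectors, with $|Ge'|=1/\|G\|\le4/\tau$, and take $T$ that halves $e$. Expanding $G^\top x$ in this basis gives $|TG^\top x|\le|G^\top x|/2+16/\tau$ for all $|x|\le1$. Both claims follow, since $\tau\ge6$.

Let $T_{k+1}$ be the first such letter for $(G_k,m_k)$. Then $\|G_k\|\le\tau$ for all $k$, and

$$|G_{k+1}^\top m_{k+1}|\le\tfrac12|G_k^\top m_k|+16/\tau+\tau|m_{k+1}-m_k|.$$

Put $m_{-1}=0$ and $e_t=|m_t-m_k|+\sum_{i=0}^k2^{i-k}|m_i-m_{i-1}|$. Iterating the last inequality, and using the orthogonality of martingale increments, we get

$$|G_k^\top m_t|\le32/\tau+\tau e_t,\qquad\mathbb E_\rho\int_0^Le_t^2\,dt\le C.\tag{11}$$

*Step 4: an identity for the inner product.* Let

$$\Phi_t=\bigl(\xi_{A_t}v_{A_t}+\nabla\xi_{A_t}^\top A_t\nabla v_{A_t}\bigr)(a_t).$$

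Under $\mathbb M$, the functions $\xi_{A_t}$, $v_{A_t}$ and their gradients, evaluated at $a_t$, are martingales. In Itô's formula, the drift $\nabla\xi_{A_t}^\top\Sigma\nabla v_{A_t}$ of the first product cancels the term coming from $\dot A_t=-\Sigma$. Thus

$$\mathbb M\Phi_L=\mathbb M\Phi_0+\mathcal I,\qquad\mathcal I=\mathbb M\int_0^L\operatorname{tr}\bigl(A_t\nabla^2v_{A_t}\Sigma\nabla^2\xi_{A_t}\bigr)(a_t)\,dt.\tag{12}$$

All terms are integrable, because they have Gaussian decay in $a_t$ and $a_t-a_0$ has uniformly Gaussian tails.

For the initial term, $|\mathbb M\Phi_0|\le C(\|\xi_{\mathrm{Id}}\|_{L^2}+\|\nabla\xi_{\mathrm{Id}}\|_{L^2})$. This bound has mean at most $C$, since admissibility and Fubini's theorem give $\mathbb E\|\xi*\phi\|_{L^2}^2\le\|\phi\|_{L^2}^2$.

For the terminal term, use $A\nabla\xi_A(a)=\int\xi(x)(x-a)\varphi_A(x-a)dx$ to obtain

$$\langle\xi,v\rangle-\mathbb M\Phi_L=\int\xi(x)\,\mathbb E_x\bigl[v(x)-v_{A_L}(a_L)-(x-a_L)^\top\nabla v_{A_L}(a_L)\bigr]dx.$$

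By (8) and $\|A_L\|\le2^{-L}$, its absolute value is at most $Ce^p2^{-L/2}\|\xi\|_{L^1}$. By the choice of $L$, this bound also has mean at most $C$. Neither bound depends on $v$.

*Step 5: the main term.* Put $\Xi_t=K^{-k/2}S_k^\top\nabla^2\xi_{A_t}(a_t)S_k$. Since $A_t,\Sigma\preceq S_kS_k^\top$, the trace in (12) is at most $\|G_k^\top\nabla^2v_{A_t}\Sigma^{1/2}\|_F\|\Xi_t\|_F$ in absolute value. Moreover,

$$\nabla^2v_A=\rho_A\{Dm_A+m_A(\nabla\log\rho_A)^\top\}.$$

The factor $\rho_t$ turns $\mathbb M$ into $\mathbb P_\rho$. Using (9)–(11) and the Cauchy–Schwarz inequality,

$$\begin{aligned}|\mathcal I|&\le\mathbb E_\rho\int_0^L\|\Xi_t\|_F\Bigl(\tau q_t+\frac{32}\tau|\beta_t|+C\tau e_t|y_t|\Bigr)dt\\&\le C\Bigl(\tau+\frac{\sqrt p}\tau\Bigr)\Bigl\{\mathbb E_\rho\int_0^L\|\Xi_t\|_F^2(1+|y_t|^2)\,dt\Bigr\}^{1/2}.\end{aligned}\tag{13}$$

Each entry of $\Xi_t$ equals $\langle\xi,K^{k/2}\phi(S_k^{-1}(\cdot-Z))\rangle$. Here $\phi$ is a second derivative of the Gaussian density with mean $y_t$ and covariance $S_k^{-1}A_tS_k^{-\top}$, whose eigenvalues lie in $[1/(16K),1]$. We have $\phi=\kappa*\tilde\phi$ with $\tilde\phi=(1+\partial_1)(1+\partial_2)\phi$, and

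$$\int\tilde\phi(x')^2(1+|x'|^2)^2dx'\le C(1+|y_t|)^4.$$

The Cauchy–Schwarz inequality therefore gives $\|\Xi_t\|_F^2\le C(1+|y_t|)^4H_k(Z)$.

Finally, (8), $H_{k+1}\le2bH_k$ and the choice of $K$ imply

$$\mathbb E_z[H_{k+1}|y_{k+1}|^6]\le\tfrac12\mathbb E_z[H_k|y_k|^6]+C\,\mathbb E_zH_k.$$

Summing gives $\sum_{k<L}\mathbb E_z[H_k(1+|y_k|^6)]\le CH^*(z)$. By (7) and (8), the expression in braces in (13) is at most $C(p+\mathcal Z)$.

Hence $|\mathcal I|\le Cp^{1/4}(p+\mathcal Z)^{1/2}$ simultaneously for all $v\in\mathcal H_p$. Combine this with Step 4 and take the expectation over $\xi$. $\square$

### B.5 Proof of Proposition 2

We apply Maurey's sampling argument (Pisier, 1981) at each dyadic level. Put $\ell=\log(e\max\{1,J/\sqrt N\})$. If $\ell>N$, the trivial bound $\theta N$ suffices. Otherwise, choose $k_0$ with $2^{k_0}\le N/\ell<2^{k_0+1}$, and replace $w$ by its values at the centers of the intervals of level $k_0$. This changes the objective by at most $C\theta\ell\le C\theta N\psi_1(N,J)$. Now

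$$h_i=\sum_{k\le k_0}\ \sum_{F\text{ of level }k}\ \sum_ja_{F,j}1_F(z_i)u_{ij},\qquad\sum_j|a_{F,j}|\le2^{-k}.$$

Let $t_k=\lceil(N2^{-k}/\ell)^{1/2}\rceil$. Keep level $k$ unchanged if $t_k\ge2^kJ$. Otherwise, replace its coefficient vector by the average of $t_k$ independent draws. Each draw equals the signed unit vector of coordinate $(F,j)$ with probability $|a_{F,j}|$, and zero with the remaining probability. A prime will indicate these sampled levels.

The resulting vector $\tilde h$ has mean $h$, and each coordinate has variance at most $\sum'2^{-k}/t_k$. The objective at $h$ therefore exceeds its mean at $\tilde h$ by at most $N\sum'2^{-k}/t_k$.

Moreover, $\tilde h$ lies in one of $\prod'\binom{2^kJ}{t_k}$ fixed subspaces $V\subset\mathbb R^N$, each of dimension at most $\sum_k\min(t_k,2^kJ)$. On $V$, the objective is at most $\theta^2|\Pi_V\epsilon|^2/4$, where $\Pi_V$ is the orthogonal projection. Since $\mathbb E\exp(|\Pi_V\epsilon|^2/4)\le2^{\dim V/2}$, the expected supremum is at most

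$$C\theta^2\Bigl\{\sum_k\min(t_k,2^kJ)+{\sum_k}'\Bigl(t_k\log\frac{e2^kJ}{t_k}+\frac{N2^{-k}}{t_k}\Bigr)\Bigr\}.$$

If $J\le\sqrt N$, take $2^{k_*}\asymp(N/J^2)^{1/3}$. Level $k$ then contributes at most $C(JN)^{1/3}2^{-|k-k_*|/2}(1+|k-k_*|)$ to the braces. If $J>\sqrt N$, it contributes at most $C\sqrt{N\ell}\,2^{-k/2}(1+k)$. Both series sum to at most $CN\psi_1(N,J)$. $\square$

### B.6 Proof of Proposition 3

*Step 1: one coordinate.* Let $W$ be white noise on $[0,1]^2$, let $L$ be an integer, and let $1\le p\le L$. We construct a random Lipschitz function $v$ that vanishes on the boundary, has at most $\exp(e^{C_1L})$ possible realizations, and satisfies

$$|v|\le1,\qquad|\nabla v|\le e^{C_1p},\qquad\mathbb E|\nabla v(z)|\le C_1\ \text{a.e.},\qquad\mathbb EW(v)\ge cp^{1/4}\sqrt L.\tag{14}$$

Here $C_1\ge1$ is an absolute constant. Adding bumps whose signs follow the noise is a classical device for matching lower bounds (see Talagrand, 2021). We use it on thin sheared cells.

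Fix a nonzero continuous function $\phi$ on $[0,1]^2$ that is affine on each triangle of a finite triangulation, vanishes on the boundary, is orthogonal to all affine functions, and has $|\nabla\phi|\le1/2$. It exists on any triangulation with at least four interior vertices. Put $\eta=1/\lceil\sqrt p\rceil$ and $\alpha=\sqrt{p/L}$. A *cell* of slope $s$ and size $h$ is the image of $[0,1]^2$ under a map $t\mapsto z_0+h(t_1,st_1+\eta t_2)$.

Start with $v_0(z)=z_2$ and a tiling of the square by cells of slope zero and size one. At each stage, $v_k$ will have a constant gradient $\rho(-s,1)$ on each cell, where $\rho>0$ and $s$ is the slope of the cell. Call a cell *active* if

$$\rho\le e^{C_0p},\qquad|s|\le C_0,\qquad h\ge e^{-C_0L}.$$

Inactive cells are never changed. On each active cell $F$, put $\phi_F=\alpha\rho\eta h\,\phi(t)$ and add $\epsilon_F\phi_F$ to $v_k$, where $\epsilon_F=\operatorname{sign}W(\phi_F)$. On each triangle of $F$, the new gradient has parameters

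$$\rho'=\rho(1+\epsilon_F\alpha\,\partial_2\phi),\qquad s'=s-\frac{\epsilon_F\eta\alpha\,\partial_1\phi}{1+\epsilon_F\alpha\,\partial_2\phi}.$$

In particular, $|s'-s|\le\eta\alpha\le L^{-1/2}$.

Take a nested dyadic grid of cells with slope $s'$ and sizes $2^{-i}h$. Partition the triangle, up to a null set, into the maximal grid cells that it contains. In the coordinates $t$, this grid has shear at most one. Cells of size at most $2^{-i}h$ thus lie within $C2^{-i}$ of an edge, and they fill a fraction at most $C2^{-i}$ of $F$.

Run $L$ stages, and write $\rho_k,s_k,h_k$ for the parameters as functions of $z$. Fix the signs. Since $\int\nabla\phi=0$, both $\rho_k$ and $\rho_ks_k$ are martingales under Lebesgue measure with respect to the partitions. Hence $\rho_L\,dz$ is a probability measure under which $s_k$ is a martingale. The preceding estimates give

$$\int s_L^2\rho_L\le1,\qquad\int\rho_L^2\le(1+\alpha^2)^L\le e^p,\qquad\int\rho_L\log(1/h_L)\le CL.$$

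For large $C_0$, Markov's inequality shows that the cells still active at stage $L$ have $\rho_L$-mass at least $1/2$. Their ancestors were all active. Thus $\sum_{F\text{ active}}\rho|F|\ge1/2$ at every stage, for every choice of signs.

Every earlier bump is affine on $F$, and is therefore orthogonal to $\phi_F$. Given the earlier signs, $W(\phi_F)$ is thus centered Gaussian with standard deviation $\|\phi\|_{L^2}\alpha\sqrt\eta\,\rho|F|$. For $v=v_L-v_0$, we obtain

$$\mathbb EW(v)\ge cL\alpha\sqrt\eta\ge cp^{1/4}\sqrt L.$$

The signs are conditionally fair, so $\mathbb E\rho_L(z)=1$ almost everywhere. Together with $|s_L|\le C_0+1$ and $\rho_L\le2e^{C_0p}$, this gives both gradient bounds. Since $v_L$ increases from $0$ to $1$ in $z_2$, we have $|v|\le1$. At most $Le^{2C_0L}/\eta$ signs are used, which bounds the number of realizations. This proves (14).

*Step 2: many coordinates.* Take

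$$L=\Bigl\lfloor\frac{\log m}{7(C_1+1)}\Bigr\rfloor,\qquad J_0=J\wedge\lfloor e^L\rfloor,\qquad p=\max\Bigl\{1,\frac{\log J_0}{4C_1}\Bigr\}.$$

Then $p\le L$, $p\asymp\log(J\wedge m)$, and $G:=e^{C_1p}\le CJ_0^{1/4}$. Let $(W_j,v^j)$, $j\le J_0$, be independent copies from Step 1. Put $\bar v=(v^1,\dots,v^{J_0})/J_0$, extended by zero to the plane. It has at most $e^H$ realizations, where $H=J_0e^{C_1L}\le m^{1/7}$.

Let $\Delta=\sum_j|\nabla\bar v_j|\le G$. For $\theta\ge2C_1$, Hoeffding's inequality gives $\mathbb P\{\Delta(z)>\theta\}\le\exp(-c\theta^2\sqrt{J_0})$.

We remove the large gradients by Lipschitz truncation (Acerbi and Fusco, 1984). Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put $\Omega=\{\mathcal M\Delta>2\theta\}$. The weak-type inequality $|\Omega|\le C\theta^{-1}\int_{\{\Delta>\theta\}}\Delta$ gives

$$\mathbb E|\Omega|\le CG\exp(-c\theta^2\sqrt{J_0}).$$

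We use two published facts.

- A real Lipschitz function $f$ on $\mathbb R^2$ satisfies $|f(z)-f(z')|\le C|z-z'|\{\mathcal M|\nabla f|(z)+\mathcal M|\nabla f|(z')\}$ (Bojarski and Hajłasz, 1993).
- A Lipschitz map from a subset of $\mathbb R^2$ into a Banach space extends to $\mathbb R^2$, with its constant multiplied by at most an absolute factor (Johnson et al., 1986).

Applied to all sums $\sum_j\pm\bar v_j$, the first fact shows that $\bar v$ is $C\theta$-Lipschitz into $\ell_1$ outside $\Omega$. Extend this restriction by the second fact, and compose with the radial retraction onto the unit $\ell_1$ ball, which is $2$-Lipschitz. For each realization of $\bar v$, we thereby fix a function $w\in C\theta\mathcal W_2$ that equals $\bar v$ outside $\Omega$ and has $\|w(z)\|_1\le1$. Coordinates beyond $J_0$ are set to zero.

On the unit square, the error $d=\bar v-w$ satisfies

$$\|d\|_{H^1}^2:=\sum_j\int(d_j^2+|\nabla d_j|^2)\le C(G+\theta)^2\min(|\Omega|,1).$$

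Expand $\sum_jW_j(d_j)$ in the cosine basis, indexed by $k\in\{0,1,\dots\}^2$. Since $\sum_{|k|\le m}(1+|k|^2)^{-1}\le C\log m$, the Cauchy–Schwarz inequality bounds the expected contribution of $|k|\le m$ by

$$C\bigl\{J_0(G+\theta)^2Ge^{-c\theta^2\sqrt{J_0}}\bigr\}^{1/2}\sqrt{\log m}.$$

The expression in braces tends to zero as $\theta\to\infty$, uniformly in $J_0$. Because $d$ has at most $e^H$ realizations, the Gaussian maximal inequality bounds the remaining contribution by $C\sqrt H(G+\theta)/m$. Taking $\theta$ to be a large absolute constant, we conclude from (14) that, for $m\ge C$,

$$\mathbb E\max_{w\in\mathcal V}\sum_jW_j(w_j)\ge cp^{1/4}\sqrt{\log m},\tag{15}$$

where $\mathcal V\subset C\mathcal W_2$ is the set of the at most $e^H$ realizations of $w$.

*Step 3: from white noise to points.* Let $(Z_i,U_i)$, $i\le m$, be independent and uniform on $[0,1]^2\times\{-1,1\}^J$. The vectors $(\epsilon_iw(Z_i)^\top U_i)_{w\in\mathcal V}$ are independent and centered, with entries bounded by one. They have the same covariance as the Gaussian vector in (15).

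We use Lindeberg's replacement with a smooth maximum (compare Chernozhukov et al., 2013). The function $H^{-1}\log\sum_we^{Hx_w}$ is within one of $\max_wx_w$, and the absolute values of its third derivatives sum to at most $6H^2$. The sup norm of the Gaussian vector has third moment at most $CH^{3/2}$. Replacing the $m$ summands one at a time and applying Taylor's formula gives

$$\Bigl|\mathbb E\max_{w\in\mathcal V}\frac1{\sqrt m}\sum_i\epsilon_iw(Z_i)^\top U_i-\mathbb E\max_{w\in\mathcal V}\sum_jW_j(w_j)\Bigr|\le2+\frac{CH^{7/2}}{\sqrt m}\le C.$$

Together with (15), this proves the claim on average over the points, and hence for some choice of them. $\square$
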